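# THE NUMBER OF LOCAL MAXIMA OF THE LIKELIHOOD FOR NORMAL MIXTURES IN MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

Running Title: Counting Local Maxima in Normal Mixtures

Because the likelihood of a normal mixture in mean and variance is unbounded, one usually selects a local maximum or adds a penalty. We ask how many local maxima there are to select from, and how many the penalty leaves. The data are a random sample of size $n$ from any finite univariate normal mixture. When two components are fitted, the number of local maxima is $(\kappa+o_P(1))n$, where $\kappa>0$ is defined through a Poisson process. When $p$ components are fitted, the number of stable local maxima is asymptotic to $(\kappa n)^{p-1}/(p-1)!$. Stability excludes only maxima whose Hessian is superpolynomially close to singular. The invariant penalty of Chen, Tan and Zhang reduces the number of stable maxima to at most $n^{(p-1)/2}$, up to logarithmic factors. This exponent is attained when the population is normal or has a component whose variance exceeds the population variance.

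*AMS subject classifications.* Primary 62F10; secondary 62F12, 60G55.

*Keywords and phrases.* EM algorithm, mixture of normal distributions, penalized likelihood, Poisson process, spurious maximum.

**1. Introduction.** The normal mixture in mean and variance is a standard model for heterogeneous data. With $\phi$ the standard normal density, its density and log-likelihood are

$$f(x;G)=\sum_{j=1}^p\frac{\pi_j}{\sigma_j}\phi\Big(\frac{x-\theta_j}{\sigma_j}\Big),\qquad l_n(G)=\sum_{i=1}^n\log f(X_i;G),$$

where $\pi_j>0$, $\sum\pi_j=1$ and $\sigma_j>0$. Throughout, $p\ge2$ is fixed, and $X_1,\dots,X_n$ are independent with a finite normal mixture density $f_0$ whose order need not be $p$.

The function $l_n$ is unbounded. Hathaway (1985) obtains a consistent estimator by a constraint, while Chen, Tan and Zhang (2005) and Tanaka (2009) use penalties. Chen, Tan and Zhang favor $pl_n=l_n+p_n$ with the invariant penalty

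$$p_n(G)=-\frac1n\sum_{j=1}^p\Big\{\frac{c_0S_x}{\sigma_j^2}+\log\frac{\sigma_j^2}{S_x}\Big\}.\tag{1}$$

Here $c_0>0$, and $S_x$ is the variance of the observations between the sample quartiles. They compare this estimator with the practice of selecting a local maximum of $l_n$, and remark that theory says little about that selection. Their comparison raises a question. How many candidates are there, and what does (1) do to their number?

Day (1969) observes that a few nearby observations can create a local maximum, and McLachlan and Peel (2000) give many examples. The closest theorem we know is due to Améndola, Drton and Sturmfels (2016), who construct special samples with at least $n/2$ nontrivial critical points when $p=2$. Jin et al. (2016) study bad local maxima of the population likelihood with known variances. For random samples, the precedent is Reeds (1985): the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. We know of no corresponding result for normal mixtures.

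We prove that for $p=2$ the number of local maxima divided by $n$ converges in probability to a constant $\kappa>0$. For general $p$ we count the *stable* maxima, defined in Section 2. These include every maximum of $l_n$ at which the linear rate of the EM algorithm stays below one by at least a fixed negative power of $n$. Their number is asymptotic to $(\kappa n)^{p-1}/(p-1)!$, and nearly all of them consist of the fitted single normal and $p-1$ spikes. The penalty (1) lowers the exponent for stable maxima to at most $(p-1)/2$. Under a tail condition, satisfied by all three simulation models of Chen, Tan and Zhang, the exponent is exactly $(p-1)/2$.

Several tools are borrowed. Counting critical points by polynomial approximation and quantitative transversality are ideas of Yomdin; see Yomdin and Comte (2004). The volume argument in Lemma 4 follows the treatment of Bulinskaya's lemma by Nazarov and Sodin (2016). Polyanskiy and Wu (2020) and Han, Shen and Wu (2026) count critical points of analytic functions for a different mixture problem, the support size of the nonparametric MLE.

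Section 2 contains technical lemmas. Section 3 counts the maxima of $l_n$, and Section 4 treats $pl_n$. Section 5 gives examples.

**2. Technical Lemmas.** By invariance, assume that $f_0$ has mean 0 and variance 1. Let $F$ be its distribution, and let $\hat\phi$ be the normal density with the sample mean $\bar X$ and variance $\hat\sigma^2=n^{-1}\sum(X_i-\bar X)^2$. Put $S=c_0S_x$. Positive constants $c,C$ may change from line to line, and $n$ is large.

A *component* is a function $u(x)=m\sigma^{-1}\phi(z)$, where $z=(x-\theta)/\sigma$ and $m>0$ is its mass. Given $p$ components, put $U=\sum u_j$, $w_j=u_j/U$ and

$$L=\sum_i\log U(X_i)-\sum_jm_j.$$

With $m=\sum m_j$ and $\pi_j=m_j/m$, we have $L=l_n+n\log m-m$. Thus the local maxima of $L$ and $l_n$ correspond, with or without the penalty. We count them up to relabeling, and let $u_p$ be a heaviest component.

Derivatives at $u$ are taken in the chart $q\mapsto ue^{q(z)}$, where $q=\alpha_0+\alpha_1z+\alpha_2z^2$. The norm of a polynomial is the Euclidean norm of its coefficients. These charts are affine in the *natural parameter*, the coefficient vector of $\log u$ as a polynomial in $x$. Write $Eq=Eq(Z)$ with $Z$ standard normal. For $q=(q_1,\dots,q_p)$ and $h=\sum w_jq_j$,

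$$L'(q)=\sum_ih(X_i)-\sum_jm_jEq_j,\qquad \frac{\partial L'(q)}{\partial X_i}=h'(X_i),\tag{2}$$

$$L''(q,q)=\sum_i\Big\{\sum_jw_jq_j^2-h^2\Big\}(X_i)-\sum_jm_jEq_j^2.\tag{3}$$

Let $a=0$ for $l_n$ and $a=1/n$ for $pl_n$. With $z_{ij}=(X_i-\theta_j)/\sigma_j$, the stationarity equations are

$$\sum_iw_j(X_i)\,(1,z_{ij},z_{ij}^2)=\big(m_j,\ 0,\ m_j+2a(1-S/\sigma_j^2)\big).\tag{4}$$

Fix any $A\ge9$ and put $\epsilon_n=\exp(-\log^An)$. A stationary point of $L$, or of $L+p_n$, is a *stable maximum* if all eigenvalues of its Hessian are at most $-\epsilon_n$. The second derivative in $\log m_j$ is $-\sum_iw_j^2(X_i)$, so a stable maximum has $m_j\ge\epsilon_n$.

To interpret stability, suppose that EM for $l_n$ has local rate at most $1-\beta$. This means $-L''(q,q)\ge\beta\sum m_jEq_j^2$ (Dempster, Laird and Rubin, 1977). Then $\beta m_j\le\sum_iw_j^2(X_i)\le m_j^2$, so $-L''(q,q)\ge\beta^2|q|^2/2$. The maximum is therefore stable whenever $\beta\ge\sqrt{2\epsilon_n}$.

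We work on an event $\mathcal E_n$, of probability tending to one, on which the following hold.

E1. $\max|X_i|\le C\sqrt{\log n}$ and $\min_{i\ne k}|X_i-X_k|\ge n^{-3}$.

E2. For every interval $I$, $|\#\{i:X_i\in I\}-nF(I)|\le C\sqrt{nF(I)\log n}+C\log n$.

E3. $|\bar X|+|\hat\sigma-1|\le n^{-2/5}$, $c\le S\le C$, and the sample skewness $k_3$ satisfies $n^{-1}\le|k_3|\le C$.

Union bounds give E1. Bernstein's inequality on the grid $F^{-1}(k/n)$ gives E2, as in Lemma 1 of Chen, Tan and Zhang. The lower bound on $|k_3|$ holds because $k_3$ either has a nonzero limit or is asymptotically normal with variance $\mathrm{Var}(X^3-3X)/n$.

We also use a consequence of the o-minimality of the real exponential field (Wilkie, 1996).

(M) A function of $x$ given by a fixed formula in arithmetic operations, exponentials and real parameters has a number of monotone pieces bounded independently of the parameters.

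**Lemma 1.** *On $\mathcal E_n$, every solution of (4) has the following properties.*

1. *$\sum m_j=n$, $|\theta_j|\le C\sqrt{\log n}$ and $n^{-4}\le\sigma_j\le C\sqrt{\log n}$.*
2. *$|\theta_p|\le C$ and $c\le\sigma_p\le C$. Hence $n^{-C}\le U(x)\le n^5$ for $|x|=O(\sqrt{\log n})$.*
3. *If $a=0$, one observation lies within $\sigma_j$ of $\theta_j$, and two lie within $C\sigma_j\sqrt{\log n}$.*

*Proof.* By (4), the masses sum to $n$, $\theta_j$ is an average of the observations, and $\sigma_j^2$ is an average of the $(X_i-\theta_j)^2$ and $S$. This gives the upper bounds in 1, and the lower bound when $a=1/n$. The upper bounds in 2 follow from $m_p\ge n/p$ and $\sum X_i^2\le2n$. By Chebyshev's inequality, at least $n/(2p)$ observations lie within $2\sigma_p$ of $\theta_p$. Thus E2 gives $\sigma_p\ge c$.

Let $a=0$. The probabilities $\nu_i=w_j(X_i)/m_j\le n^C\phi(z_{ij})/\sigma_j$ give the $z_{ij}$ mean 0 and variance 1. The smallest $|z_{ij}|$, say $|z_{1j}|$, is therefore at most 1. If $t$ is the second smallest, then

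$$1\le\sum_{i\ne1}\nu_i(z_{ij}-z_{1j})^2\le n^C\sigma_j^{-1}e^{-t^2/4}.$$

Also $2t\sigma_j\ge n^{-3}$ by E1. Hence $t\le C\sqrt{\log n}$ and $\sigma_j\ge n^{-4}$. □

**Lemma 2.** *Let $\Phi$ be holomorphic on the polydisc of radius $\varrho$ about $0\in\mathbb C^d$, real at real points, with $|\Phi-\Phi(0)|\le B$. The polydisc of radius $\varrho/4$ contains at most $C\log^d\{2+B/(\epsilon\varrho^2)\}$ real stationary points whose Hessian is at most $-\epsilon$. Here $C$ depends only on $d$.*

*Proof.* Rescale so that $\varrho=1$. Derivatives up to order three are at most $CB$ on the polydisc of radius $1/2$. Put $t=c\epsilon/B$. The Hessian is at most $-\epsilon/2$ within $2t$ of each point being counted. The balls of radius $t$ about these points are thus disjoint, and $\Phi$ drops by at least $\epsilon t^2/4$ from the center to the boundary of each.

A Taylor polynomial of degree $k\le C\log(2+B/\epsilon)$ approximates $\Phi$ within $\epsilon t^2/10$ on these balls. By Sard's theorem, an arbitrarily small linear perturbation makes its stationary points nondegenerate. It has one in each ball, and at most $k^d$ in total by Bézout's theorem. □

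A *cell of scale $s$* is a set $\{(\theta,\sigma):ks\le\theta<(k+1)s,\ s\le\sigma<2s\}$, where $k$ and $\log_2s$ are integers. A component belongs to the cell that contains its $(\theta,\sigma)$.

**Lemma 3.** *On $\mathcal E_n$, at most $\log^Cn$ stable maxima of $l_n$, or of $pl_n$, have their components in any $p$ prescribed cells.*

*Proof.* Suppose that $0\le w\le\min(1,e^{M-z^2/2})$ with $M\ge1$. Considering $z^2\le4M$ and $z^2>4M$ separately gives

$$w\,|e^{q(z)}-1|\le1/(2p)\quad\text{for complex }q\text{ with }|q|\le c/M.\tag{5}$$

By Lemma 1, this applies to every $w_j(X_i)$ at a stationary point, with $M=C\log n$. Since $U$ changes by the factor $1+\sum w_j(e^{q_j}-1)$, Lemma 2 applies in the chart at that point, with $\varrho=c/\log n$ and $B=n^C$. The penalty causes no difficulty, since $\sigma^{-2}$ becomes $\sigma^{-2}(1-2\alpha_2)$.

As $\epsilon_n\le m_j\le n$, the maxima in question are covered by $\log^Cn$ such neighborhoods. Passing between nearby charts changes Hessian bounds by a bounded factor. □

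The next lemma shows that equations which respond to the data rarely have nearly degenerate solutions. Let $\Psi(y,\eta)$ be a smooth map from an open subset of $\mathbb R^k\times\mathbb R^d$ to $\mathbb R^{d'}$. Call a point *$B$-regular* if:

- its norm is at most $B$;
- on the ball of radius $1/B$ about it, $\Psi$ is defined and its derivatives of orders one to three have norm at most $B$;
- at the point, the full Jacobian satisfies $|\lambda^T\nabla\Psi|\ge1/B$ for all unit vectors $\lambda$.

**Lemma 4.** *Let $d'=d$ or $(d,d')=(2,1)$. Let $Y$ have $k$ independent coordinates with densities bounded by $B\ge k+2$. With probability at least $1-B^C\epsilon^{1/3}$, there is no $B$-regular point $(Y,\eta)$ at which*

$$|\Psi|\le\epsilon\quad\text{and}\quad\min_{|\lambda|=1}|\lambda^T\nabla_\eta\Psi|\le\epsilon.$$

*Here $C$ depends only on $d$.*

*Proof.* Call such points bad. We may assume that $\epsilon$ is less than a large negative power of $B$.

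Let $d'=d$, and let $W$ be the set of $2B$-regular points with $|\Psi|\le CB\epsilon$. At each of them, one of at most $B^C$ minors of order $d$ of $\nabla\Psi$ exceeds $B^{-C}$ in modulus. Fix the minor and all coordinates not involved in it. Divide the range of the other $d$ coordinates into $B^C$ cubes, so small that $\Psi$ is injective with Jacobian at least $B^{-C}$ on each relevant cube. A change of variables and Fubini's theorem give

$$E\,\mathrm{vol}\{\eta:(Y,\eta)\in W\}\le B^C\epsilon^d.$$

At a bad point, the square matrix $\nabla_\eta\Psi$ maps some unit vector to a vector of length at most $\epsilon$. The section of $W$ then contains a box with side $\sqrt\epsilon$ in that direction and side $\epsilon$ in the others. Markov's inequality bounds the probability of this by $B^C\sqrt\epsilon$.

Let $(d,d')=(2,1)$. At a bad point, $|\partial\Psi/\partial y_i|\ge B^{-2}$ for some $i$. Fix $i$ and the other coordinates of $y$. Divide the range of $y_i$ into intervals of length $B^{-C}$, and that of $\eta$ into squares of side $\epsilon^{1/3}$. At two bad points in the same interval and square, $\partial\Psi/\partial y_i$ has the same sign. The trapezoidal rule along the segment joining them gives

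$$B^{-2}|y_i-y_i'|\le C\epsilon+CB(|y_i-y_i'|^3+\epsilon),$$

so $|y_i-y_i'|\le B^C\epsilon$. The bad values of $y_i$ therefore have measure at most $B^C\epsilon^{1/3}$. □

The last two lemmas serve to verify regularity.

**Lemma 5.** *Let $w(z)=(1+e^{z^2/2-\gamma})^{-1}$, $\omega=w/w(0)$, $q=\alpha_1z+\alpha_2(z^2-1)$ and $\Delta=(wq)'/w=q'-(1-w)zq$. If $\nu$ is a measure with $\nu[-2,2]\ge1/2$ and finite fourth moment, then*

$$|\alpha_2|\le C(1+\gamma_+)\Big\{\Big|\int q\,d\nu\Big|+\Big|\int\omega q\,d\nu\Big|+\int|z\Delta|\,d\nu\Big\}.$$

*Proof.* Direct calculation gives

$$\{(1-w)z^2-1\}\,q=\alpha_2(1+z^2)-z\Delta.$$

Regard $w$ and $\omega$ as functions of $t=z^2$. The function $(1-w)t$ is increasing and equals 1 at a single point $t_*$. By Cauchy's mean value theorem, for some $\xi$ between $t$ and $t_*$,

$$R(t):=\frac{\omega(t_*)-\omega(t)}{(1-w(t))t-1}=\frac{\omega(\xi)}{2+\xi w(\xi)}\in(0,\tfrac12].$$

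We have $\omega(4)\ge e^{-2}$. If $t_*>4$, then $w(t_*)>3/4$, so $\omega(t_*)>3/4$ and $t_*<2\gamma$. Hence $R\ge c/(1+\gamma_+)$ for $t\le4$. Now integrate the identity

$$\alpha_2R(1+z^2)=\{\omega(t_*)-\omega\}q+Rz\Delta.\qquad\square$$

**Lemma 6.** *Let $P_0,P_1,Q$ be polynomials in $x$ of degree at most two and norm at most $n^C$, with $|Q'|\ge n^{-4}$. Suppose that $H=P_0+P_1e^Q$ and $H'$ are bounded by $\zeta$ on a subinterval of $[-1,1]$ of length $c$. Then $|P_0||P_1|\le n^{C'}\zeta$ for a constant $C'$.*

*Proof.* The polynomial

$$W=(P_1'+Q'P_1)H-P_1H'=P_0P_1'-P_1P_0'+Q'P_0P_1$$

has norm at most $n^C\zeta$. It suffices to show that $|W|\ge c\min(1,|Q'|)^C$ when $|P_0|=|P_1|=1$. This is clear for large $|Q'|$. On the remaining compact set, $W=0$ implies $Q'=0$, by comparing degrees.

Łojasiewicz's inequality finishes the proof. It states that if continuous semialgebraic functions on a compact semialgebraic set satisfy $\{g_1=0\}\subset\{g_2=0\}$, then $|g_2|^N\le C|g_1|$ for some $N$ and $C$ (Bochnak, Coste and Roy, 1998, Section 2.6). □

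**3. The number of local maxima.** Let $N_{n,p}$ be the number of local maxima of $l_n$, and $N^*_{n,p}$ the number of stable ones. We first define the limiting constant. We then show that the two counts agree when $p=2$, and finally evaluate $N^*_{n,p}$.

**3.1 The limiting constant.** On the scale of the spacings, the sample resembles a Poisson process and a broad component resembles a constant. Let $\Pi$ be a Poisson process of unit rate on $\mathbb R$. For $b>0$ and a single component $u$, define

$$\Lambda_b(u)=\sum_{y\in\Pi}\log\{1+u(y)/b\}-m.$$

Let $\rho(b)$ be the expected number of nondegenerate local maxima of $\Lambda_b$ with $0\le\theta<1$. The constant is

$$\kappa=\int\rho\Big(\frac{\phi(x)}{f_0(x)}\Big)f_0(x)\,dx.\tag{6}$$

Without the standardization, $\phi$ is replaced by the normal density with the mean and variance of $f_0$.

With $w=u/(b+u)$ and sums taken over $\Pi$,

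$$\Lambda_b'(q)=\sum wq-mEq,\qquad\Lambda_b''(q,g)=\sum w(1-w)qg-mE(qg).$$

Call $u$ *$\delta$-singular* if $|\Lambda_b'|\le\delta m$ and $\Lambda_b''$ has an eigenvalue in $[-\delta,\delta]$.

**Lemma 7.** *Fix a cell of scale $s$, and let $N$ be the number of nondegenerate maxima of $\Lambda_b$ in it. Put $B_0=C_0\max(b,1/b,s,1/s)$. For sufficiently large absolute constants $C_0$ and $C$:*

1. *For $B\ge B_0$, the cell contains a $B^{-C}$-singular component with probability at most $C/B$.*
2. *$EN^4\le\log^CB_0$, and $EN/s\le C(2+|\log b|)^C\min(s,1/s)^{1/3}$.*
3. *$0<\rho(b)\le C(2+|\log b|)^C$. Consequently $0<\kappa<\infty$.*

*Proof.* **1.** Translate the cell to $0\le\theta<s$. Except with probability $Ce^{-B}$, every interval $[-t,t]$ with $t\ge1$ contains at most $Bt$ points. Work on this event. If $|\Lambda_b'|\le m/2$, then

$$m\le2\sum w\le2\sum(u/b)^{1/2}\le B^C\sqrt m,$$

so $m\le B^C$. Points outside $[-B^3,B^3]$ contribute at most $e^{-B}$ to each sum below. Condition on those points and on the number of inner points. The inner points are then independent and uniform, so Lemma 4 is available.

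First suppose that $m\le\mu$ and $|\Lambda_b'|\le\mu m$. Then $w\le B^2\mu$, and

$$\sum\frac{\phi(z)}{b\sigma}(1,z,z^2)=(1,0,1)+O(B^C\mu).$$

Put $K(\theta,\sigma)=\sum\phi(z)/(b\sigma)$. Both $K-1$ and its gradient in $(\theta,\sigma)$ are $O(B^C\mu)$, whereas $\sum(y-\theta)\,\partial K/\partial y=-1+O(B^C\mu)$. Apply Lemma 4 to $K-1$. For $\mu=B^{-C_1}$ with $C_1$ large, this case has probability at most $1/B$.

Now suppose that $m>\mu$ and $|\Lambda_b'|\le\zeta=B^{-C_2}$. We claim that, for $C_2$ large, no unit $q$ satisfies both $|\Lambda_b''(q,\cdot)|\le\zeta$ and $|(wq)'|\le\zeta$ at every inner point. Suppose that one does. Write $\approx$ for equality up to $B^C\zeta$, with $C$ independent of $C_2$. Differentiating in $z$,

$$0\approx\sum z(wq)'=\sum wzq'-\sum w(1-w)z^2q\approx mE(Zq'-Z^2q)=-mEq.$$

Thus $q\approx\alpha_1z+\alpha_2(z^2-1)$ and $\sum wq\approx0$. Since $\Lambda_b''(q,1)\approx0$, also $\sum w^2q\approx0$.

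Apply Lemma 5 to the measure with masses $w/m$ at the standardized points. Its total mass and second moment are close to 1, and $|\gamma|\le C\log B$. We obtain $\alpha_2\approx0$, so $q\approx\pm z$ and

$$0\approx\Lambda_b''(z,z)\approx-\sum w^2z^2.$$

But $\sum wz^2\ge m/2$, so the Cauchy–Schwarz inequality over the inner points gives $\sum w^2z^2\ge B^{-C}$. This proves the claim.

The claim says that the point is $B^C$-regular for the gradient of $\Lambda_b$ in the natural parameter. Lemma 4 with $d=d'=3$ now proves 1.

**2.** Outside an event of probability $C/B$, every maximum in the cell has Hessian at most $-B^{-C}$ and mass in $[B^{-C},B^C]$. The proof of Lemma 3, with $M=C\log B$, gives $N\le\log^CB$. This holds for every $B\ge B_0$, and the fourth moment bound follows.

Let $s<1$. On the event used in part 1, with $B=B_0$, we have $w/m\le B_0^2\phi(z)$. The argument of Lemma 1 shows that a stationary point requires two points of $\Pi$ within $Cs\sqrt{\log B_0}$ of zero. Hence $\Pr(N\ge1)\le Cs^2\log B_0$, and Hölder's inequality gives $EN\le s^{3/2}\log^CB_0$. For $s\ge1$, use $EN\le\log^CB_0$.

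**3.** Summing over scales gives the upper bound. Since $|\log(\phi/f_0)|\le C(1+x^2)$, $\kappa$ is finite.

For positivity, replace $\Pi$ by the two points $\pm\sigma$, where $b\sigma<2\phi(1)$. The component with this $\sigma$, with $\theta=0$ and with $m=2-b\sigma/\phi(1)$ has $w=m/2$ at both points, and is stationary. Its Hessian is

$$-\tfrac12m^2\{(\alpha_0+\alpha_2)^2+\alpha_1^2\}-2m\alpha_2^2,$$

which is negative definite. This maximum persists under perturbations that are small in $C^2$. With positive probability, $\Pi$ has one point near each of $\pm\sigma$ and its other points contribute arbitrarily little. By stationarity of $\Pi$, $\rho(b)>0$. □

**3.2 Stability of all maxima when $p=2$.**

**Theorem 1.** *For a sample from any finite normal mixture, $\Pr(N_{n,2}=N^*_{n,2})\to1$.*

*Proof.* Consider a local maximum on $\mathcal E_n$, and put $Q=\log(u_1/u_2)$.

*Step 1. The components do not nearly coincide.* Suppose that $|Q'|<n^{-3}$. By (4), $U/n$ has mean $\bar X$ and variance $\hat\sigma^2$. Both pairs $(\theta_j,\sigma_j)$ are therefore within $O(n^{-3})$ of $(\bar X,\hat\sigma)$, and

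$$w_j(X_i)/m_j=n^{-1}\{1+O(n^{-3}\log n)\}.$$

Let $\hat z=(x-\bar X)/\hat\sigma$ and $g=\hat z+k_3\hat z^2/2$. In the direction $(g/m_1,-g/m_2)$, formula (3) equals

$$(m_1^{-1}+m_2^{-1})\{k_3^2+k_3^2k_4/4+O(n^{-3}\log^3n)\},$$

where $k_4\ge-2$ is the sample excess kurtosis. This is positive by E3, a contradiction. Hence $|Q'|\ge n^{-3}$.

*Step 2. The lighter mass is not too small.* Suppose that $m_1\le\mu$, a large negative power of $n$. By (4), $U=n\hat\phi\{1+O(n^C\mu)\}$ at the observations. Put

$$Q_0=\log\frac{u_1}{m_1\hat\phi},\qquad K=\frac1n\sum_ie^{Q_0(X_i)},$$

and view $K$ as a function of the data and $(\theta_1,\sigma_1)$. By (4), $K-1$ and its gradient in $(\theta_1,\sigma_1)$ are $O(n^C\mu)$. Differentiating also through $\bar X$ and $\hat\sigma$ gives

$$n\,\partial K/\partial X_i=(e^{Q_0}-P)'(X_i)+O(n^C\mu),$$

where $P$ is a quadratic with

$$P'(x)=\frac{\theta_1-\bar X}{\hat\sigma^2}+\frac{(\theta_1-\bar X)^2+\sigma_1^2-\hat\sigma^2}{\hat\sigma^4}(x-\bar X).$$

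Step 1 implies that $|Q_0'|$ and $|P'|$ are at least $cn^{-3}$.

Suppose that all $|\partial K/\partial X_i|\le\zeta$, where $\zeta\ge\mu$. By (M) and E2, some monotone piece of $(e^{Q_0}-P)'$ contains two observations in $[-1,1]$ at distance at least $c$. Between them this derivative is $O(n^C\zeta)$. So is $e^{Q_0}-P$, after adjusting the constant term of $P$. Lemma 6 gives $|P|\le n^C\zeta$, which is false for $\zeta=n^{-C_1}$ with $C_1$ large.

The point is thus $n^C$-regular for $K-1$, with $C$ independent of $\mu$. By Lemma 4, for $C_2$ large, all local maxima have $m_1\ge n^{-C_2}$ with probability tending to one.

*Step 3. The likelihood equations are regular.* Assume that $m_1\ge n^{-C_2}$, and put $\zeta=\exp(-\log^8n)$. Suppose that a unit $q=(q_1,q_2)$ satisfies

$$|L''(q,\cdot)|\le\zeta,\qquad\max_i|h'(X_i)|\le\zeta.\tag{7}$$

Write $\approx$ for equality up to $n^C\sqrt\zeta$.

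As in Step 2, $h'$ and $h-t$ are $O(\zeta)$ on an interval $I\subset[-1,1]$ of length $c$, for some constant $t$. Apply Lemma 6 to

$$(1+e^Q)(h-t)=(q_2-t)+Pe^Q,\qquad\text{where now }P=q_1-t.$$

One of $q_2-t$ and $P$ is $\approx0$. Since $e^Q\le n^C$ on $I$, in either case $q_2\approx t$, and $Pe^Q\approx0$ on $I$.

For a quadratic $g$ in $x$, (3) gives $L''(q,(g,g))=-\sum_j\int q_jgu_j$. Therefore

$$\int Pgu_1\approx-t\int gU\qquad\text{for }|g|\le n^C.\tag{8}$$

Measure $P$ in the variable $z=(x-\theta_1)/\sigma_1$. Taking $g=1$ gives $|t|\le|EP|/2+o(1)$. As $q$ is a unit vector, $c\le|P|\le C$. If $\sigma_1\ge\log^{-3}n$, then $e^Q\ge\exp(-C\log^7n)$ on $I$, which contradicts $Pe^Q\approx0$.

Let $\sigma_1<\log^{-3}n$, and put $\tau=-tn/m_1$. Taking $g=1,z,z^2$ in (8) gives

$$EP\approx\tau,\qquad E(ZP)\approx\tau\frac{\bar X-\theta_1}{\sigma_1},\qquad E(Z^2P)\approx\tau\frac{\hat\sigma^2+(\bar X-\theta_1)^2}{\sigma_1^2}.$$

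Hence $\tau=O(\sigma_1^2)$, and $P=\alpha(z^2-1)+O(\sigma_1)$ coefficientwise, with $|\alpha|\ge c$. Complete the square as $Q=\gamma-\bar z^2/2$. Then $\gamma\le C\log n$, and $\bar z-z$ has coefficients $O(\sigma_1\sqrt{\log n})$. In the variable $\bar z$, the weight $w_1$ has the form required in Lemma 5.

Let $\nu$ put mass $w_1(X_i)/m_1$ at $\bar z(X_i)$. Then $\int P\,d\nu\approx\tau$. By (3) and (4),

$$0\approx-L''(q,(1,0))=\sum_i(w_1h)(X_i)\approx tm_1+\sum_i(w_1^2P)(X_i).$$

Since $\max w_1\ge m_1/n$, it follows that $\int\omega P\,d\nu=O(\sigma_1^2)$. Also $(w_1P)'\approx0$ at the observations, by (7).

We have $\int\bar z^2d\nu\le2$. The bounds $w_1\le e^{\gamma-\bar z^2/2}$ and $m_1\ge n^{-C_2}$ then give $\int\bar z^4d\nu\le C\log n$. Replacing $P$ by $\alpha(\bar z^2-1)$ therefore changes each of the three integrals in Lemma 5 by $O(\sigma_1\log^{3/2}n)$. That lemma yields $|\alpha|\le C\sigma_1\log^{5/2}n\to0$, a contradiction.

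Thus (7) is impossible. By (2), the point is $\zeta^{-2}$-regular for the gradient of $L$ in the natural parameters. A local maximum that is not stable has a Hessian eigenvalue in $[-\epsilon_n,0]$. Lemma 4, with $d=d'=6$, bounds the probability of such a point by $\zeta^{-C}\epsilon_n^{1/3}\to0$. □

**3.3 The count for general $p$.**

**Theorem 2.** *For a sample from any finite normal mixture and each fixed $p\ge2$,*

$$\frac{N^*_{n,p}}{n^{p-1}}\to\frac{\kappa^{p-1}}{(p-1)!}\quad\text{in probability}.$$

*At all but $o_P(n^{p-1})$ of the stable maxima, $|\theta_p-\bar X|$, $|\sigma_p-\hat\sigma|$ and all $\pi_j,\sigma_j$ with $j<p$ are at most $n^{-1}\log^Cn$.*

*Proof. Step 1. Coupling.* Let $Y_1<Y_2<\cdots$ be the positive points of $\Pi$, and represent the ordered sample as $X_i=F^{-1}(Y_i/Y_{n+1})$. We add two requirements to $\mathcal E_n$: that $|Y_{n+1}-n|\le n^{3/5}$, and that each interval $[k,k+1]$ contains at most $C\log(n+|k|)$ points of $\Pi$. Both hold with probability tending to one.

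Divide $[0,n]$ into $\lceil\sqrt n\rceil$ equal blocks. Choose points $t_k$ at a common, uniformly distributed relative position in the blocks, independently of $\Pi$. Put $b_k=(\phi/f_0)(F^{-1}(t_k/n))$. Let $\mathcal M_n$ be the union over $k$ of the sets of nondegenerate maxima of $\Lambda_{b_k}$ located in block $k$. Then

$$|\mathcal M_n|/n\to\kappa\quad\text{in }L^1.\tag{9}$$

Indeed, for fixed $b$, the ergodic theorem shows that the count per unit length in a block tends to $\rho(b)$ in $L^1$, with error at most $2\rho(b)$. Averaging over the $t_k$ and using dominated convergence, we may replace $|\mathcal M_n|/n$ by the average of the $\rho(b_k)$. This is a randomly shifted Riemann sum of an integrable function. Approximation by continuous functions shows that it converges in $L^1$ to (6).

Map a component $u$ to $\tilde u$, with the same mass and with

$$\tilde\theta=Y_{n+1}F(\theta),\qquad\tilde\sigma=Y_{n+1}f_0(\theta)\sigma.$$

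Put $r=\log^Dn$, with $D$ a large constant, and $\delta=n^{-1/100}$. Call $u$ and $\tilde u$ *ordinary* if:

(a) $n/r\le\tilde\theta\le n-n/r$, and $\tilde\theta$ is at least $n^{1/4}$ from the ends of its block, say block $k$;

(b) $1/r\le\tilde\sigma\le r$;

(c) the cell of $\tilde u$ contains no $\delta$-singular component for $\Lambda_{b_k}$.

Under (a), we have $f_0(\theta)\ge c/r$, $|\theta|\le C\sqrt{\log r}$ and $r^{-C}\le b_k\le r^C$. Call a set of $p-1$ components *simple* if they are ordinary and their locations $\tilde\theta_j$ are at least $n^{1/4}$ apart.

*Step 2. Sets that are not simple are negligible.* By Lemma 1, the heaviest component of a stationary point lies in one of $O(1)$ cells. Each other component lies in one of $O(\log n)$ cells determined by its nearest observation $X_i$. Consider a component that is not ordinary.

- If (a) fails, there are $O_P(n/r)$ possibilities for $i$.
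- If $\tilde\sigma>r$, then $\sigma\ge cr/n$. There are $O(n\sqrt{\log n}/r)$ such cells in the range allowed by Lemma 1.
- If (a) holds and $\tilde\sigma<1/r$, then $Y_i$ has a neighbor within $C\sqrt{\log n}/r$. There are $O_P(n\sqrt{\log n}/r)$ such $i$.
- If only (c) fails, Lemma 7 leaves $O_P(rn^{1-c})$ cells for $\tilde u$. Each accounts for at most $r^C$ values of $i$.

There are also at most $n^{5/4}\log^Cn$ pairs of cells for two ordinary components that are too close. By Lemma 3, only $O_P(n^{p-1}\log^Cn/r)$ stable maxima have lighter components that are not simple. This exponent $C$ does not depend on $D$, and we fix $D>C$.

Similarly, all but $o_P(n)$ elements of $\mathcal M_n$ are ordinary. For (a), use the integrability of (6). For (b), use part 2 of Lemma 7. For (c), combine part 1 with the fourth moment bound by Hölder's inequality.

An ordinary element of $\mathcal M_n$ has Hessian at most $-\delta$. Its mass lies in $[\delta,r^C]$, the upper bound following as in Lemma 7. Third derivatives near it are at most $r^C$, so ordinary elements are at least $\delta^2$ apart in their charts. Each therefore has at most $n^{1/4}r^C\delta^{-6}=o(n)$ others located within $n^{1/4}$. Consequently, all but $o_P(n^{p-1})$ of the $(p-1)$-subsets of $\mathcal M_n$ are simple.

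*Step 3. The likelihood separates.* Let $u_1,\dots,u_{p-1}$ be simple, with masses at most $r^C$ and blocks $k(j)$. Write $u_p=n\hat\phi\exp\{v(\hat z)/\sqrt n\}$, where $v$ is quadratic in $\hat z=(x-\bar X)/\hat\sigma$. For $|q_j|\le1/10$ and $|v|\le1$, we claim that

$$L(u_1e^{q_1},\dots,u_{p-1}e^{q_{p-1}},u_p)=\text{const}-\tfrac12Ev^2+\sum_{j<p}\Lambda_{b_{k(j)}}(\tilde u_je^{q_j})+R.\tag{10}$$

Here the first two derivatives of $R$ are at most $n^{-1/4}$, and also $|\partial R/\partial q_j|\le n^{-1/4}m_j$.

First, $\sum_i\log u_p(X_i)-m_p$ equals a constant minus $Ev^2/2$, up to $O(n^{-1/2})$ in $C^2$. The rest of $L$ is $\sum_i\log(1+\sum_{j<p}u_je^{q_j}/u_p)(X_i)$ minus the lighter masses. These masses are the same on both sides of (10).

On either side, the points more than $\frac12\log n$ standard deviations from component $j$ contribute $O(m_je^{-c\log^2n})$ through that component, derivatives included. The windows $|z_{ij}|\le\log n$ are disjoint, and each contains at most $r^C$ observations. In window $j$,

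$$\frac{Y_i-\tilde\theta_j}{\tilde\sigma_j}=z_{ij}+O(n^{-1/2}),\qquad\sigma_ju_p(X_i)=\tilde\sigma_jb_{k(j)}\{1+O(n^{-1/3})\}.$$

These estimates follow from E3, the bound $|F(\theta_j)-t_{k(j)}/n|\le Cn^{-2/5}$, and $|(\log f_0)'(x)|\le C(1+|x|)$.

Thus $\log(u_je^{q_j}/u_p)(X_i)$ and $\log(\tilde u_je^{q_j}/b_{k(j)})(Y_i)$ are affine functions of $(q_j,v)$ whose coefficients differ by $O(n^{-1/3})$. The first three derivatives of $t\mapsto\log(1+e^t)$ are bounded by $\min(1,e^t)$, and here $e^t\le r^Cm_j$. Summing over the windows proves (10).

*Step 4. Matching the maxima.* We use an elementary consequence of strong concavity. Suppose that a function has Hessian at most $-\delta/4$ on a ball of radius $\delta^2$, and gradient $O(n^{-1/4})$ at the center. Then it has exactly one stationary point in the ball, a maximum within $n^{-1/5}$ of the center.

Take a simple subset of $\mathcal M_n$. By (10) and the bound $r^C$ on third derivatives, this fact applies to $L$ at $q_j=v=0$. It produces a local maximum with Hessian at most $-c\delta$, which is stable. Different subsets give different maxima, because $n^{-1/5}=o(\delta^2)$.

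Conversely, take a stable maximum whose lighter components are simple. By (4) and the size of the windows, $m_j\le r^C$ for $j<p$. Summing (4) over $j$ shows that $U$ and $n\hat\phi$ have the same moments up to order two. Hence $v=O(r^Cn^{-1/2})$. This proves the second assertion of the theorem and allows us to use (10).

At $\tilde u_j$, (10) gives $|\Lambda'_{b_{k(j)}}|\le n^{-1/4}\min(1,m_j)$ and $\Lambda''_{b_{k(j)}}\le n^{-1/4}$. Condition (c) then forces $\Lambda''_{b_{k(j)}}\le-\delta$. Each $\tilde u_j$ is therefore within $n^{-1/5}$ of an element of $\mathcal M_n$. Two such maxima of $L$ that lead to the same subset lie in a common ball on which $L$ is strictly concave, so they coincide.

Together with Step 2, this shows that

$$N^*_{n,p}=\binom{|\mathcal M_n|}{p-1}+o_P(n^{p-1}).$$

The theorem follows from (9). □

Theorems 1 and 2 give the count for two components with no stability restriction.

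**Theorem 3.** *For a sample from any finite normal mixture, the number of all local maxima of the two-component likelihood satisfies $N_{n,2}/n\to\kappa$ in probability, where $\kappa\in(0,\infty)$ is given by (6).*

**3.4 Possible extensions.** For $p\ge3$, Theorem 2 gives only a lower bound for the unrestricted count $N_{n,p}$. We have not proved that unstable maxima are negligible in that case. Several narrow components may share the same few observations, and Lemma 5 does not cover such configurations.

**4. The effect of the penalty.** Let $\widetilde N_{n,p}$ be the number of stable maxima of $pl_n$ with the penalty (1).

**Theorem 4.** *For a sample from any finite normal mixture and fixed $p\ge2$, the following hold with probability tending to one.*

1. *Every stationary point of $pl_n$ has $\min_j\sigma_j\ge n^{-1/2}\log^{-C}n$, and $\widetilde N_{n,p}\le n^{(p-1)/2}\log^Cn$.*
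2. *If $f_0$ is normal, or has a component whose variance exceeds the variance of $f_0$, then $\widetilde N_{n,p}\ge c(\sqrt n/\log^3n)^{p-1}$.*

*Proof.* **1.** At a stationary point, put $\sigma=\min\sigma_j$, $\psi=U'/U$ and $\chi=U''/U=\psi'+\psi^2$, where primes denote derivatives in $x$. By (4), if $\sigma$ is below a small constant,

$$\sum_i\chi(X_i)=\frac2n\sum_j\frac1{\sigma_j^2}\Big(1-\frac S{\sigma_j^2}\Big)\le-\frac{S}{n\sigma^4}.\tag{11}$$

We now bound the left side from below.

Let $J=[-C\sqrt{\log n},C\sqrt{\log n}]$ contain the sample, with $f_0\le n^{-6}$ at its ends, and put $V=\int_J\psi^2f_0$. A complex shift of $x$ by $\xi$, with $|\xi|\le\sigma$, multiplies $u_j$ by $e^{q_j}$ with $|q_j|\le2|\xi|/\sigma$. By (5) and Lemma 1, $\log U$ is holomorphic and differs from its central value by at most 1 on the disc of radius $\varrho=c\sigma/\log n$ about each point of $J$. Hence $|\psi|\le1/\varrho$ and $|\chi|\le3/\varrho^2$ on $J$.

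Divide $J$ into intervals $I$ of length between $\varrho/2$ and $\varrho$. On each, $f_0$ varies by a bounded factor, and $\psi$ is within $n^{-10}$ in $C^1$ of a polynomial $P$ of degree $k=O(\log n)$. The Markov inequality of Hille, Szegő and Tamarkin (1937) states that $\|P'\|_{L^2(I)}\le Ck^2|I|^{-1}\|P\|_{L^2(I)}$. It follows that

$$\int_J\chi^2f_0\le\sigma^{-2}V\log^Cn+1.\tag{12}$$

Integration by parts and the finiteness of $\int f_0'^2/f_0$ give

$$\int_J\chi f_0\ge V-C\sqrt V-1\ge V/2-C.$$

By (M), each set $\{x\in J:\pm\chi(x)>t\}$ is a union of boundedly many intervals. Apply E2 to these sets, bound their probabilities by (12) and Chebyshev's inequality, and integrate over $0<t<3/\varrho^2$. This gives

$$\sum_i\chi(X_i)\ge n(V/2-C)-\big(\sigma^{-1}\sqrt{nV}+\sqrt n+\sigma^{-2}\big)\log^Cn\ge-Cn-\sigma^{-2}\log^Cn.$$

Comparison with (11) yields $\sigma^{-2}\le n\log^Cn$.

Each lighter component thus lies in one of $\sqrt n\log^Cn$ cells, and the heaviest in one of $O(1)$ cells. Lemma 3 gives the upper bound.

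**2.** Under either assumption, $\phi\le Cf_0$. Define $x_n$ by $1-F(x_n)=n^{-1/2}\log^{-3}n$. Then $f_0\le Cn^{-1/2}\log^{-5/2}n$ beyond $x_n-n^{-1/2}\log n$. An observation beyond $x_n$ has a neighbor within $n^{-1/2}\log n$ with probability $O(\log^{-3/2}n)$. With probability tending to one, at least $\sqrt n/(2\log^3n)$ observations beyond $x_n$ have no such neighbor.

Choose any $p-1$ of them, and center at each a component with mass 1 and variance $2S/n$. Parametrize $u_p$ as in (10). At its own observation, each spike has height of order $\sqrt n$, while $u_p=o(\sqrt n)$. At every other observation, its ratio to $u_p$ is $O(e^{-c\log^2n})$. Uniformly in the choice, and in $C^2$ on $|q_j|\le1/10$, $|v|\le1$,

$$L+p_n=\text{const}-\tfrac12Ev^2+\sum_{j<p}\big\{\alpha_{j0}+\alpha_{j2}-Ee^{q_j}\big\}+o(1).$$

The term $\alpha_{j0}$ comes from the observation, and $\alpha_{j2}$ from the penalty. The limiting function has zero gradient and a negative definite Hessian at the origin. Each choice therefore yields a stable maximum at distance $o(1)$ from the origin, and different choices yield different maxima. □

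**5. Examples.**

*Example 1.* If the population is a single normal distribution, then $\kappa=\rho(1)$, an absolute constant. The two-component likelihood has $(\rho(1)+o_P(1))n$ local maxima, although the population is homogeneous.

*Example 2.* In the three simulation models of Chen, Tan and Zhang, the largest component variances are $9$, $3$ and $6.25$. The population variances are $7.25$, $2.5625$ and $3.0311$, so both parts of Theorem 4 apply. In the first two models, fitted with $p=2$, the penalty reduces the number of stable maxima from order $n$ to $n^{1/2+o_P(1)}$. In the third, fitted with $p=3$, it reduces the number from order $n^2$ to $n^{1+o_P(1)}$. In each case the penalty makes the likelihood bounded and halves the exponent, but polynomially many local maxima remain.
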